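# Private linear programming with optimal dependence on the dimension and the right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ inequalities $a_i^\top w\ge b_i$ in $d$ unknowns, each of them one person's record. A differentially private solver must violate some of them, and the known upper bounds on their number are at least quadratic in $d$. Suppose that the $a_i$ have integer entries of magnitude at most $X$ and the $b_i$ are integers of magnitude at most $N$. We show that it suffices to violate $\widetilde O(d(\log X+\log^*N)/\epsilon)$ more inequalities than the best solution does. For matrices with polynomially bounded entries, this is optimal up to logarithmic factors in both $d$ and $\log^*N$. It also gives a proper private learner for the corresponding halfspaces with nearly linear sample complexity. The algorithm finds the precisions at which to work from the entropy of the digits of a random sum, and it shapes its noise by sampling subsets with probability proportional to a negative power of their volume.

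## 1 INTRODUCTION

Learning a halfspace amounts to satisfying as many as possible of the inequalities
$$a_i^\top w\ge b_i,\qquad a_i\in\{-X,\dots,X\}^d,\quad b_i\in\{-N,\dots,N\},\quad i=1,\dots,n.\tag{1}$$
Under differential privacy some of them must be given up. Kaplan, Mansour, Stemmer and Tsfadia [15] asked how many, as a function of the dimension and the range of the coefficients. The range matters even for $d=1$, although only through its iterated logarithm. Nissim, Tsfadia and Yan [19] asked whether the dependence on $d$ can be lowered without an exponential loss in this iterated logarithm. We settle both questions, up to logarithmic factors, for systems with a small integer matrix and an arbitrarily large right-hand side, the setting familiar from the work of Tardos [20].

A private solver has to add noise, and the amount that it can afford may be vastly different in different directions. These scales are not visible in any single constraint. They are the magnitudes of sums $\sum_i\gamma_ib_i$ with $\sum_i\gamma_ia_i=0$, and one constraint can take part in exponentially many such sums. We propose to locate them by drawing random integers $c_i$, writing $Y=\zeta+\sum_ic_ib_i$ in a large base, where $\zeta$ is a random shift, and measuring
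$$\omega_j=H\Big(\,j\text{th digit of }Y\ \Big|\ \text{higher digits},\ \zeta,\ \sum\nolimits_ic_ia_i\Big).$$
Every such sum with moderate coefficients contributes a constant amount of entropy at its own digit position. Yet a new constraint decreases no $\omega_j$ and increases their total by at most one. So all the scales can be located at the privacy cost of a single one-dimensional problem.

Our solver combines two procedures:

1. From the digit entropies we privately release a short list of scales. Restricting attention to them loses $\widetilde O(d\log^*N/\epsilon)$ constraints.
2. Given the list, we privately fit all but $\widetilde O(d\log X/\epsilon)$ constraints, each to its own scale.

**Related work.** For $X=N$, Beimel et al. [1] learned halfspaces from about $d^{4.5}2^{O(\log^*N)}$ examples. This was improved to $d^{2.5}2^{O(\log^*N)}$ in [15], and [19] obtained $d^{5.5}\log^*N$. See also the component-by-component learners of [16], and [14] for polynomial-time solvers. Under pure privacy the sample complexity for $X=N$ is $\Theta(d^2\log X)$ [10, 17]. The nearly linear bound in the Littlestone dimension [18] is also quadratic in $d$ here. Lower bounds of order $d\log^*N$ for several geometric classes appear in [5, 8].

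Our proof uses several known ideas. Entropy between scales, and its monotonicity under convolution, come from the study of self-similar measures [12, 21]. That small integer combinations of given numbers take few magnitudes is implicit in Frank and Tardos [11]. Sampling subsets in proportion to their squared volume goes back to [7], and Dunagan and Vempala [9] used a volume potential to count outliers among integer points. Ordering examples by margin is central to [13], hidden relabeling of a sample to [2], and noise shaped by a covariance that is never released to [3, 4]. Subspaces are privately learned with linear sample complexity in [18], and we need a simple variant for rounding.

**Notation and assumptions.** An algorithm is $(\epsilon,\delta)$-differentially private if $\Pr_S(\mathcal E)\le e^\epsilon\Pr_{S'}(\mathcal E)+\delta$ for every event $\mathcal E$ and all inputs $S,S'$ that differ in one record. We assume $\epsilon\le1$ and $N\ge2$, and write $\beta$ for the failure probability. The *margin* of constraint $i$ is $u_i(w)=a_i^\top w-b_i$. For a large absolute constant $C$, let
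$$L=\Big\lceil C\log_2\frac{2nd\log_2(2X)}{\delta\beta}\Big\rceil,\qquad \kappa=(2dX)^{d+1}.$$
Let $R$ be the least power of two with $R\ge2^L\kappa^4$, and let $P$ be the least integer with $R^{P-4}>N$. We assume $\log^*N\le2^L$, since our bound is vacuous once $\log^*N>n$.

A probability is *negligible* if it is at most $2^{-L}(ndL)^{O(1)}$, and "w.h.p." means outside a negligible event. We call an algorithm *$\epsilon$-private* if it is $(O(\epsilon),\text{negligible})$-differentially private. Rescaling $\epsilon$ by a constant then gives the stated guarantees. A *short dependency* on a set $A$ of constraints is an integer vector $\gamma$ supported on $A$ with $\sum_i\gamma_ia_i=0$ and $\|\gamma\|_1\le\kappa^2$.

### 1.1 Main Results

The system (1) need not be feasible. Let $\mathrm{OPT}$ be the largest number of its constraints that hold simultaneously.

**Theorem 1.** *There is an $(\epsilon,\delta)$-differentially private algorithm that, with probability at least $1-\beta$, returns $w\in\mathbb R^d$ satisfying at least $\mathrm{OPT}-\Delta$ of the constraints (1), where*
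$$\Delta=O\Big(\frac d\epsilon\big(L^8\log(2X)+L^3\log^*N\big)\Big).$$

**Remark 2.** Already for $X=1$, a loss of $\Omega(d\log^*N)$ is necessary on feasible systems of size $O(d\log^*N)$, provided that $\epsilon\le1/10$ and $\delta\le c/(\log^*N)^2$ for a small constant $c$. This is a direct sum of the lower bound of [5] (see Appendix C). So Theorem 1 is tight up to logarithmic factors when $X\le\mathrm{poly}(d)$, $\epsilon$ is constant and $1/\delta$ is polynomial in $n$.

**Corollary 3.** *Halfspaces over $\{-X,\dots,X\}^d\times\{-N,\dots,N\}$ can be properly learned to error $\alpha$, with $(\epsilon,\delta)$-differential privacy, from*
$$\widetilde O\Big(\frac{d\,(\log(2X)+\log^*N)}{\alpha\epsilon}\Big)$$
*examples. In the agnostic case, $\widetilde O(d/\alpha^2)$ further examples suffice. Here $\widetilde O$ hides factors polylogarithmic in $d$, $\log X$, $\log^*N$ and $1/(\alpha\beta\epsilon\delta)$.*

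In particular, halfspaces over the Boolean cube need only $\widetilde O(d)$ examples. These results have two limitations. The algorithm is not computationally efficient. Also, the dependence on the matrix entries is $\log X$, so we do not determine the optimal bound when those entries are huge as well.

### 1.2 A Simple Example

Take $d=1$ and the constraints $w\ge b$ and $-w\ge-b'$, with $b<b'$. A solver must work at precision $b'-b$, which may be far smaller than either number. Here $\sum_ic_ia_i=c_1-c_2$ and
$$\sum\nolimits_ic_ib_i=(c_1-c_2)\,b-c_2\,(b'-b).$$
Once $c_1-c_2$ is known, the remaining randomness is a multiple of $b'-b$. The entropy therefore sits at the digit position of the required precision. For difference constraints $w_j-w_k\ge b_i$ on a graph, the same definition detects the slack of every cycle.

### 1.3 Sampling Algorithms

We now state the guarantees of the two procedures. The first returns digit positions between which a random subsystem typically has no scale of its own.

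**Theorem 4.** *For some $p=\Theta(\epsilon/(L^2\log^*N))$, there is an $\epsilon$-private algorithm that returns a set $G\subseteq\{0,\dots,P\}$ with $0,P\in G$ and $|G|\le n+2$, for which the following holds w.h.p. Let $g<g'$ be any consecutive elements of $G$, and let $A$ be a fresh sample containing each constraint independently with probability $p$. Then with probability at least $3/4$, no short dependency $\gamma$ on $A$ satisfies $R^{g+1}\le|\gamma^\top b|<R^{g'-1}$.*

The second takes a public grid $s_0<\dots<s_m$ of powers of two, where $m<2^L$. We write $\lceil u\rceil_s$ for the least grid point strictly above $u$.

**Theorem 5.** *Suppose that each of $O(n)$ records consists of $a_i\in\{-X,\dots,X\}^d$, a real $b_i$, and a possibly empty interval $J_i\subseteq[s_0,s_m)$. There is an $\epsilon$-private algorithm returning $\widehat w$ such that w.h.p. there exist a vector $w$ and a set $F$ of records with*
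$$|F|\ge\max_{w^\circ}\big|\{i:u_i(w^\circ)\in J_i\}\big|-O\big(L^8d\log(2X)/\epsilon\big),$$
*and, for all $i\in F$,*
$$u_i(w)\in J_i,\qquad|u_i(\widehat w)-u_i(w)|\le\tfrac14\lceil u_i(w)\rceil_s,\qquad|u_i(\widehat w)|\ge2^{-L}u_i(w).\tag{2}$$

## 2 DIGIT ENTROPY

Fix a set $A$ of constraints. Let $c_i$, for $i\in A$, be uniform on $\{0,\dots,R-1\}$, and let $\zeta$ be uniform modulo $R^P$, all independent. Put
$$\bar a=\sum_{i\in A}c_ia_i,\qquad\bar b=\sum_{i\in A}c_ib_i\bmod R^P,\qquad Y=(\zeta+\bar b)\bmod R^P.$$
Let $Y_0,\dots,Y_{P-1}$ be the base-$R$ digits of $Y$. With entropies measured in base $R$, define $\omega_j(A)=H(Y_j\mid Y_{>j},\zeta,\bar a)$.

**Lemma 6.**

*(a) For $i\notin A$, the differences $\omega_j(A\cup\{i\})-\omega_j(A)$ are nonnegative and sum to at most $1$.*

*(b) If a short dependency $\gamma$ on $A$ has $R^j\le|\gamma^\top b|<R^{j+1}$, then $\omega_j(A)+\omega_{j+1}(A)\ge1/2$.*

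**Proof.** (a) Use primes for the variables of $A\cup\{i\}$. Conditioning on $c_i$ can only lower $\omega_j(A\cup\{i\})$. Given $c_i$, knowing $(\zeta,\bar a')$ is the same as knowing $(\zeta+c_ib_i,\bar a)$, and $\zeta+c_ib_i$ is again a uniform shift. So the conditioned entropy equals $\omega_j(A)$.

By the chain rule, $\sum_j\omega_j(A)=H(\bar a,\bar b)-H(\bar a)$. The bound on the sum follows from $H(\bar a',\bar b')\le H(\bar a,\bar b)+1$ and $H(\bar a')\ge H(\bar a'\mid c_i)=H(\bar a)$.

(b) Let $\Lambda=c+\mathbb Z\gamma$. This line determines $\bar a$, so
$$\omega_j+\omega_{j+1}\ge H(Y_j,Y_{j+1}\mid Y_{>j+1},\zeta,\Lambda)=H(Y_{\ge j}\mid\zeta,\Lambda)-H(Y_{>j+1}\mid\zeta,\Lambda).$$
Given $\zeta$ and $\Lambda$, the values of $Y$ form an arithmetic progression modulo $R^P$ with at most $R$ terms. Its step is at least $R^j$, and its span is less than $R^{j+2}\le R^{P-2}$. Hence $Y_{\ge j}$ determines $c$, while $Y_{>j+1}$ takes at most two values.

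Every line that meets the box $\{0,\dots,R-1\}^A$ has a point $c$ in the box for which $c+\gamma$ lies outside. So there are at most $\|\gamma\|_1R^{|A|-1}$ lines, and $H(c\mid\Lambda)\ge1-\log_R\kappa^2$. Altogether, $\omega_j+\omega_{j+1}\ge1-\log_R(2\kappa^2)\ge1/2$. ∎

We use the interior point algorithm of Cohen et al. [6], in the form stated in [19, Theorem 8]. For a suitable $m_0=\Theta(L^2\log^*N)$, it takes $m_0$ elements of $\{0,\dots,P\}$, is $(1,2^{-L})$-differentially private, and with probability $1-2^{-L}$ returns an element between their minimum and maximum. Running it on consecutive blocks, as in [5], gives the next lemma, which is proved in Appendix A.

**Lemma 7.** *There is an algorithm $\mathcal B$ that maps a multiset $D$ of elements of $\{0,\dots,P\}$ to a set of at most $n$ elements, with the following properties. For every additional element $x$ and event $\mathcal E$,*
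$$\Pr(\mathcal B(D+x)\in\mathcal E)\le11\Pr(\mathcal B(D)\in\mathcal E)+(n+1)2^{-L}.$$
*If $|D|\le nm_0$, then w.h.p. $\mathcal B(D)$ meets every interval that contains at least $2(m_0+L)$ elements of $D$.*

**Proof of Theorem 4.** Let $K=128(m_0+L)$ and $p=\epsilon/K$. Put $\lambda_j=K\,\mathbb E\,\omega_j(A)$, where $A$ is sampled at rate $p$. Let $D$ contain an independent $\mathrm{Poisson}(\lambda_j)$ number of copies of each $j$, and return $G=\mathcal B(D)\cup\{0,P\}$.

Let $S^-$ be the common part of neighboring inputs $S,S'$. By Lemma 6(a), the multiset for either input is distributed as the multiset for $S^-$ together with $k$ independent extra elements, where $k$ is Poisson with mean at most $Kp=\epsilon$. Since $\mathbb E\,11^k\le e^{10\epsilon}$ and $\Pr(k=0)\ge e^{-\epsilon}$,
$$\Pr\nolimits_S(\mathcal E)\le e^{10\epsilon}\big(\Pr\nolimits_{S^-}(\mathcal E)+(n+1)2^{-L}\big),\qquad\Pr\nolimits_{S^-}(\mathcal E)\le e^\epsilon\Pr\nolimits_{S'}(\mathcal E).$$
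This proves privacy.

For accuracy, realize $D$ as a unit-rate Poisson process on consecutive segments of lengths $\lambda_0,\lambda_1,\dots$. Their total length is at most $Kpn\le n$, so $|D|\le nm_0$ w.h.p. Cut this line into pieces of length $K/16$. By a Chernoff bound, w.h.p. each full piece receives at least $2(m_0+L)$ points. Then $G$ meets every interval of positions whose total intensity is at least $K/8$.

Consecutive elements $g<g'$ of $G$ therefore satisfy $\mathbb E\sum_{g<j<g'}\omega_j(A)<1/8$. By Lemma 6(b), a dependency as in the theorem makes this sum at least $1/2$. Markov's inequality completes the proof. ∎

## 3 INVERSE VOLUME SAMPLING

In this section we prove Theorem 5, writing $n$ for the number of records. Our algorithms sample from an unnormalized measure $\mu_S$, whose total mass we denote by $|\mu_S|$.

**Lemma 8.** *Let $\theta\le1$. Suppose that whenever $S^-$ is $S$ with one record deleted,*
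$$\mu_{S^-}(\mathcal E)\le\mu_S(\mathcal E)\le(1+\theta)\mu_{S^-}(\mathcal E)+\theta2^{-L}|\mu_{S^-}|\quad\text{for all }\mathcal E.$$
*Then sampling from $\mu_S/|\mu_S|$ is $(3\theta,2^{-L})$-differentially private.*

**Proof.** Let $S,S'$ both extend $S^-$. Both of their masses lie between $|\mu_{S^-}|$ and $(1+2\theta)|\mu_{S^-}|$. Hence
$$\Pr\nolimits_S(\mathcal E)\le(1+\theta)\Pr\nolimits_{S^-}(\mathcal E)+2^{-L}\le(1+\theta)(1+2\theta)\Pr\nolimits_{S'}(\mathcal E)+2^{-L}.\qquad∎$$

To fit record $i$ at scale $v_i$, we would like to use Gaussian noise with precision matrix $\sum_ia_ia_i^\top/v_i^2$. A single record can dominate this matrix in some direction, so we replace it by a smaller one.

For a set $A$ of records, let $\Sigma_A=\sum_{i\in A}a_ia_i^\top$, and let $V_A$ be its range. Write each $a_i$ in a basis of the lattice $V_A\cap\mathbb Z^d$, obtaining an integer vector $\tilde a_i$. Define
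$$\Gamma(A)=2^{\dim V_A}\det\Big(\sum\nolimits_{i\in A}\tilde a_i\tilde a_i^\top\Big),\qquad\Gamma(\emptyset)=1.$$
This does not depend on the basis. We place a public list of $2^L$ scales, in increasing order, at the leaves of a complete binary tree.

> **Algorithm 1: Inverse volume sampling**
>
> 1. **Input:** pairs $(a_i,v_i)$ for $i\in T$, with each $v_i$ in the list. Set $A\leftarrow\emptyset$.
> 2. **For** each node $I$ of the tree, in left-to-right post-order:
>    - Let the *pool* consist of all $i\in T\setminus A$ whose scale lies under $I$.
>    - Sample a subset $B$ of the pool with probability proportional to $8^{|B|}\,\Gamma(A\cup B)^{-L}$.
>    - *Admit* $B$: add it to $A$, and for $i\in B$ let $\bar v_i$ be the largest scale under $I$.
> 3. **Return** $M=\sum_{i\in A}a_ia_i^\top/\bar v_i^2$.

Let $A_0$ be the set of records admitted at leaves. Clearly,
$$\sum_{i\in A_0}a_ia_i^\top/v_i^2\ \preceq\ M\ \preceq\ \sum_{i\in T}a_ia_i^\top/v_i^2.\tag{3}$$
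The *history on $T$* records the node, if any, at which each member of $T$ is admitted. The next lemma is proved in Appendix B.

**Lemma 9.**

*(a) Run Algorithm 1 on $T$ and one more record. Let $M'$ be its output, and let $M$ be the part contributed by $T$. There is an event $\mathcal G$ of probability at least $1-8(L+1)2^{-L}$ on which $M\preceq M'\preceq2M$. Moreover, the probability that $\mathcal G$ occurs together with any given history on $T$ is at most $8L+9$ times the probability of that history in a run on $T$ alone.*

*(b) For every fixed $U\subseteq T$ and $t>0$, with probability at least $1-(L+1)2^{-t}$,*
$$|U|\le2|U\cap A_0|+(L+1)\big(2Ld\log_2(2ndX^2)+t\big).$$

We first treat records that have only a few possible scales. Suppose that each record comes with at most $k\le9L$ disjoint intervals, called *options*. Each option has a scale from the list that is at least its length. We say that $w$ *hits* record $i$ if $u_i(w)$ lies in one of its options, and we then write $v_i(w)$ for the scale of that option.

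**Lemma 10.** *For $\theta\le1$, there is a $(3\theta,2^{-L})$-differentially private algorithm returning $\widehat w$ with the following property. If some vector hits $h$ records, then w.h.p. some $w$ hits at least $h-O(L^6d\log(2X)/\theta)$ records $i$ that also satisfy*
$$|u_i(\widehat w)-u_i(w)|\le v_i(w)/4\qquad\text{and}\qquad|u_i(\widehat w)|\ge2^{-L}|u_i(w)|.$$

**Proof.** An *annotation* $T$ is a subset of the records together with, for each member $i$, an option $I_i$ of scale $v_i$ and a real target $t_i$. Define
$$f_T(w)=\sum_{i\in T}\Big(\frac{u_i(w)}{v_i}-t_i\Big)^2,\qquad K_T=\{w:u_i(w)\in I_i\text{ for all }i\in T\},\qquad\Phi(T)=\inf_{K_T}f_T,$$
with $\Phi(T)=\infty$ if $K_T$ is empty. Otherwise let $w_T$ be the first point of a fixed dense sequence in $K_T$ with $f_T(w_T)<\Phi(T)+1$.

Put $C_0=32L+36$ and $q=\theta/(2kC_0)$. The algorithm draws $T$ with density proportional to $q^{|T|}e^{-\Phi(T)}$, with respect to counting measure on the discrete choices and $dt_i/\sqrt\pi$ on the targets. It runs Algorithm 1 on $T$ and returns
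$$\widehat w=\Pi w_T+4L\,\xi,\qquad\xi\sim\mathcal N(0,M^+),$$
where $\Pi$ is the orthogonal projection onto $V=\mathrm{range}(M)$.

*Privacy.* Let $\nu_T$ be $e^{-\Phi(T)}$ times the law of $\widehat w$ given $T$. Let $T'$ extend $T$ by a record with option $I$, scale $v$ and target $t$. If $\rho$ is the distance from $t$ to $I/v$, then $\Phi(T')\ge\Phi(T)+\rho^2$. We claim that
$$\nu_{T'}(\mathcal E)\le C_0e^{-\rho^2}\big(\nu_T(\mathcal E)+2^{-L}|\nu_T|\big).\tag{4}$$

If $\Phi(T')>\Phi(T)+\rho^2+L$, this follows by comparing total masses. Otherwise $f_T(w_{T'})\le\Phi(T)+L+1$. The midpoint of $w_T$ and $w_{T'}$ lies in $K_T$, so the parallelogram law gives
$$\sum_{i\in T}\big(a_i^\top(w_{T'}-w_T)\big)^2/v_i^2\le2f_T(w_T)+2f_T(w_{T'})-4\Phi(T)\le4L.$$

Fix a history on $T$ and suppose that $\mathcal G$ occurs. Then $M'$ and $M$ have the same range, $M\preceq M'\preceq 2M$, and $M'-M$ has rank at most one. So on this range, the Gaussian density defined by $M'$ is at most $\sqrt2$ times the one defined by $M$ with the same center.

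By (3), the centers $\Pi w_{T'}$ and $\Pi w_T$ are $r\le2\sqrt L/(4L)$ standard deviations apart. The log-likelihood ratio of this shift has law $\mathcal N(r^2/2,r^2)$, so it exceeds $1$ with probability at most $2^{-L}$. Hence the conditional probability of $\mathcal E$ under $T'$ is at most $4$ times that under $T$, plus $2\cdot2^{-L}$. Summing over histories with Lemma 9(a) proves (4).

Since $I/v$ has length at most one, $\int e^{-\rho^2}dt/\sqrt\pi\le2$. Integrating (4) over annotations shows that $\mu_S=\int q^{|T|}\nu_T$ satisfies the hypothesis of Lemma 8.

*Accuracy.* Take $w=w_T$, and let $W$ be the set of records that it hits. Define
$$U=\{i\in W:\ a_i\notin V\ \text{ or }\ 4L|a_i^\top\xi|>v_i(w)/4\}.$$
Records in $W\setminus U$ satisfy the first inequality of the lemma. For any real $u$, and any centered Gaussian $\eta$ of any variance, $\Pr(|u+\eta|<2^{-L}|u|)\le2^{-L}$. So w.h.p. they satisfy the second inequality too. It remains to bound $|W\setminus U|$ from below.

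Cut each option into $n$ equal subintervals. The *pattern* of $w$ lists the subinterval, if any, that contains each margin. An arrangement of $s$ hyperplanes in $\mathbb R^d$ has at most $(2s+1)^d$ faces, so there are $2^{O(dL)}$ patterns. Given the pattern, $U$ is determined by $V$, which is spanned by at most $d$ records, and by the position of $\xi$ relative to $2n$ hyperplanes. So the pair (pattern, $U$) ranges over a fixed family of size $2^{O(dL)}$.

By (3), $|U\cap A_0|\le(16L)^2\xi^\top M\xi$, which is $O(L^2(d+L))$ w.h.p. Apply Lemma 9(b), given $T$, to the intersection of $T$ with each set in the family. This shows that w.h.p.
$$|T\cap U|\le t^*=O\big(L^3d\log(2X)\big).$$

The total weight of all annotations is at least $(1+q)^h$. To see this, restrict to the options containing the margins of a vector with $h$ hits, bound $\Phi$ by the cost of that vector, and integrate out the targets.

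Now fix a pair (pattern, $U$). If $w_T$ has this pattern, then $T\subseteq W$ and its options are determined. Also $e^{-\Phi(T)}\le e\prod_{i\in T}e^{-\rho_i^2}$, where $\rho_i$ is the distance from $t_i$ to a fixed interval of length at most $1/n$. Each factor integrates to at most $1+1/n$. Using $\mathbf 1[|T\cap U|\le t^*]\le n^{t^*-|T\cap U|}$, the weight of such annotations with $|T\cap U|\le t^*$ is at most
$$e\,n^{t^*}\big(1+q+q/n\big)^{|W\setminus U|}(1+2q/n)^{|U|}\le e^4n^{t^*}(1+q)^{|W\setminus U|}.$$
A union bound over the family gives $|W\setminus U|\ge h-O(t^*L/q)$ w.h.p. Finally, $1/q=O(L^2/\theta)$. ∎

**Proof of Theorem 5.** Pad the grid with larger numbers to obtain the list of scales. Define the *level* of $u\ge0$ as the number of grid points that are at most $u$. Doubling $u$ raises its level by at most one.

We run Lemma 10 with $\theta=\epsilon/L$ once for each $D=2^L,2^{L-1},\dots,1$. In round $D$, partition the levels $1,\dots,m$ into consecutive blocks of size $D$, with the last one possibly shorter. A block corresponds to an interval $[s_j,s_{j'})$. For record $i$ it defines the option $J_i\cap[s_j,s_{j'})$, with scale $s_{j'}$. The first round has only one block.

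For each record fitted in round $D$, we have $2^{-L}u_i(w)\le|u_i(\widehat w)|\le2s_{j'}$. So the levels of $u_i(w)$ and $|u_i(\widehat w)|$ differ by at most $D+L$. In the next round, record $i$ receives the blocks that come within $D+L$ of the level of $|u_i(\widehat w)|$. There are at most $2L+7$ of them, and they depend only on that record and the previous output. The vector $w$ of the previous round hits every record fitted there.

The losses and the privacy parameters add over the $L+1$ rounds. In the last round $v_i(w)=\lceil u_i(w)\rceil_s$, which gives (2). ∎

## 4 GENERAL ALGORITHM

Given $G$, take the union of the intervals $[R^{g-n-2},R^{g+n+3})$ over $g\in G$. We call its connected components $[z_k,z_k')$ *zones*, numbered in increasing order, and we call $[z_k',z_{k+1})$ the $k$th *gap*. The grid consists of all powers of two in the closures of the zones. It has fewer than $2^L$ points. For $u\ge0$, let $\mathrm{ind}(u)=|\{k:z_k\le u\}|$.

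If $u_i(w)$ lies in a zone, then (2) implies $u_i(\widehat w)>0$. Margins in gaps require a second call to Theorem 5.

> **Algorithm 2: Private solver with unit slack**
>
> 1. Obtain $G$ from Theorem 4 and form the grid.
> 2. Obtain $\widehat w$ from Theorem 5 with $J_i=[1,R^P)$.
> 3. For each record $i$ and each $k$ within distance $2$ of $\mathrm{ind}(|u_i(\widehat w)|)$, form two copies, both with vector $a_i$:
>    - The *zone copy* has offset $b_i$, and its interval is zone $k$.
>    - The *gap copy* has offset $a_i^\top\widehat w-z_k'/2$. Its interval consists of the values in $[z_k'/4,z_k')$ of its own margin for which the original margin lies in gap $k$.
>
>    If the zone or gap does not exist, the copy has an empty interval.
> 4. **Return** the output $\widetilde w$ of Theorem 5 on these $10n$ copies.

**Lemma 11.** *Algorithm 2 is $\epsilon$-private. With $\Delta$ as in Theorem 1, w.h.p.*
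$$|\{i:u_i(\widetilde w)>0\}|\ge\max_{w^\circ}|\{i:u_i(w^\circ)\ge1\}|-\Delta.$$

The analysis uses the following consequences of Cramer's rule, proved in Appendix C. We call the vectors in $\{-X,\dots,X\}^d$ *admissible*. The *weight* of a linear combination is the $\ell_1$ norm of its coefficients.

**Lemma 12.**

*(a) Let $f$ be an integer combination of admissible vectors, of weight $h\ge1$, that lies in the span of a family of admissible vectors. Then for some integer $t\ge1$, $tf$ is an integer combination of that family of weight at most $\kappa h-th$.*

*(b) For linearly independent admissible $a_i$ and reals $y_i$, some $v$ satisfies $a_i^\top v=y_i$ for all $i$ and $\sqrt dX\|v\|_2\le\kappa\max_i|y_i|$. In particular, $|a^\top v|\le\kappa\max_i|y_i|$ for every admissible $a$.*

*(c) A feasible system of equations and weak inequalities, with admissible vectors and right-hand sides $y_i$, has a solution that obeys the bound in (b).*

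**Proof of Lemma 11.** Privacy follows from composition and from group privacy for the ten copies of a record.

By Lemma 12(c), the maximum in the statement is attained with all margins below $R^P$. So step 2 provides $w$ and $F$ satisfying (2), with $|F|$ within $O(L^8d\log(2X)/\epsilon)$ of that maximum. Write $u_i=u_i(w)$. We will construct a vector $w'$ that hits a copy of all but $O(dL/p)$ records of $F$, meaning that the margin of that copy lies in its interval.

This suffices. The copies of one record correspond to disjoint sets of original margins, so the copies fitted in step 4 belong to distinct records. Each of them has its own margin in a zone, so by (2) that margin is positive at $\widetilde w$. A gap copy with a nonempty interval has an offset larger than $b_i$. Hence the original margin is positive as well.

*Step 1: making spans robust.* Order $F$ by increasing $u_i$. For a sample at rate $p/L$, let $\pi_i$ be the probability that $a_i$ is outside the span of the sampled members of $F$ that precede $i$. Sampling such an $i$ raises the rank, so $\sum_i\pi_i\le dL/p$. Discard the at most $2dL/p$ records with $\pi_i>1/2$, and call the rest $F'$.

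A sample $A$ at rate $p$ can be coupled to contain $L$ independent samples at rate $p/L$. So with probability at least $1-n2^{-L}\ge3/4$,
$$\text{every }a_i\text{ with }i\in F'\text{ is spanned by the members of }A\cap F\text{ that precede }i.\tag{5}$$

*Step 2: isolating the gaps.* Gap $k$ lies between consecutive elements $g<g'$ of $G$. Since there are at most $n$ margins, we can choose
$$\ell_k\in\{R^{g+2},\dots,R^{g+n+2}\},\qquad h_k\in\{R^{g'-n-1},\dots,R^{g'-1}\}$$
so that no $u_i$ with $i\in F$ lies in $[\ell_k/R,\ell_k)$ or in $[h_k/R,h_k)$. These numbers satisfy $R\ell_k\le z_k'$ and $Rz_{k+1}\le h_k\le\ell_{k+1}$. Define
$$C_k=\{i\in F':\ell_k\le u_i<h_k\},\qquad V_k=\mathrm{span}\{a_i:i\in F',\ u_i<\ell_k\}.$$
Let $r_k$ be the rank of $C_k$ modulo $V_k$. Then $\sum_kr_k\le d$. Call $k$ *critical* if $r_k>0$.

*Step 3: in a critical gap, the margins are nearly homogeneous.* Fix a critical $k$. For each $B\subseteq C_k$ that is independent modulo $V_k$, Lemma 12(b) gives $v_B\perp V_k$ with $a_j^\top v_B=u_j$ for $j\in B$, and with $|a^\top v_B|\le\kappa h_k/R$ for all admissible $a$. Let
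$$E_B=\{i\in C_k:|u_i-a_i^\top v_B|>\ell_k/4\}.$$

With probability at least $1/2$, a fresh sample $A$ satisfies both (5) and the conclusion of Theorem 4 for $g,g'$. In that case, let $B$ be a basis of $A\cap C_k$ modulo $V_k$. We show that $A$ misses $E_B$.

Take $i\in(A\cap C_k)\setminus B$. By Lemma 12(a), some integer combination of $B\cup\{i\}$, of weight at most $\kappa$ and with a nonzero coefficient at $i$, lies in $V_k$. By (5) and Lemma 12(a) again, a multiple of it extends to a short dependency $\gamma$ on $A$. The other members $j$ of this dependency belong to $F$ and have $u_j<\ell_k/R$.

We have $|\gamma^\top b|=|\sum_j\gamma_ju_j|\le\kappa^2h_k/R<R^{g'-1}$. Theorem 4 then forces $|\gamma^\top b|<R^{g+1}\le\ell_k/R$. Since $v_B\perp V_k$,
$$\sum_{j\in B\cup\{i\}}\gamma_ju_j=\sum_{j\in B\cup\{i\}}\gamma_j(u_j-a_j^\top v_B)=\gamma_i(u_i-a_i^\top v_B).$$
Therefore $|u_i-a_i^\top v_B|\le(1+\kappa^2)\ell_k/R\le\ell_k/4$, as claimed.

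There are at most $(n+1)^{r_k}$ sets $B$, and $A$ misses a given $E_B$ with probability at most $e^{-p|E_B|}$. So some $B$ has $|E_B|\le\ln(2(n+1)^{r_k})/p$. Put $v_k=v_B$ and discard $E_B$. Over all critical $k$, this discards $O(dL/p)$ records.

*Step 4: moving the margins into a zone.* The remaining members of a critical $C_k$ have $a_i^\top v_k>0$. By Lemma 12(c), there is $y_k\perp V_k$ with $a_i^\top y_k\ge1$ for all of them, and with $|a^\top y_k|\le\kappa$ for all admissible $a$. Set
$$w'=w+\sum_{k\text{ critical}}(\ell_ky_k-v_k).$$
Consider a remaining record $i$. Terms with $\ell_k>u_i$ do not change its margin, because $a_i\in V_k$. A term with $h_k\le u_i$ changes it by at most $2\kappa h_k/R\le h_k/(4d)$, and there are at most $d$ such terms. There are two cases.

- Suppose that $i\in C_k$ for a critical $k$. The earlier terms contribute at most $\ell_k/4$, and so does $u_i-a_i^\top v_k$. Hence $u_i(w')\in[\ell_k/2,2\kappa\ell_k]$, which lies in zone $k$.
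- Otherwise $u_i(w')\in[u_i/2,2u_i]$, and this number lies in a zone or in a gap. If it lies in gap $k$, then $i\in C_k$ and $k$ is not critical, so $a_i\in V_k$. By (2) and Lemma 12(a), $|a_i^\top(\widehat w-w)|\le\kappa\ell_k/4$. Also $|a_i^\top(w'-w)|\le\ell_k/4$. Thus $|u_i(w')-u_i(\widehat w)|\le z_k'/4$, so $w'$ hits the gap copy with index $k$.

It remains to check that the required copy was formed. In both cases $\mathrm{ind}(u_i(w'))$ is within one of $\mathrm{ind}(u_i)$. By (2) and $z_{k+1}\ge2^Lz_k$, so is $\mathrm{ind}(|u_i(\widehat w)|)$. Finally, $dL/p=O(dL^3\log^*N/\epsilon)$. ∎

**Proof of Theorem 1.** Let $\eta=R^{-n-1}$. Run Algorithm 2 with the integer offsets $b_i/\eta-1$, which increases $\log^*N$ by $O(L)$, and multiply its output by $\eta$. This gives $w$ with $u_i(w)>-\eta$ for at least $\mathrm{OPT}-O(\Delta)$ constraints. We now round $w$.

As $\tau$ ranges over $\eta,\eta R,\dots,\eta R^n$, one of the intervals $(\tau,R\tau]$ contains no $|u_i(w)|$. The exponential mechanism $\epsilon$-privately selects a $\tau$ whose interval contains $O(L/\epsilon)$ of these values w.h.p.

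Let $E=\{i:|u_i(w)|\le\tau\}$. An integer dependency on $E$ of weight at most $\kappa$ has $|\gamma^\top b|\le\kappa\tau<1$, and so $\gamma^\top b=0$. By Lemma 12(a), the equations $a_i^\top x=b_i$ for $i\in E$ are consistent.

Draw $A\subseteq E$ with probability proportional to $\epsilon^{|A|}2^{-L\dim V_A}$. Return the orthogonal projection of $w$ onto the solution set of the equations in $A$. Adding a record to $A$ either leaves this solution set unchanged and multiplies the weight by $\epsilon$, or multiplies the weight by $\epsilon2^{-L}$. So Lemma 8 applies with $\theta=\epsilon$.

The total weight is at least $2^{-Ld}(1+\epsilon)^{|E|}$. There are at most $(n+1)^d$ possible spans, and one that omits $t$ members of $E$ has weight at most $(1+\epsilon)^{|E|-t}$. Hence w.h.p. all but $O(dL/\epsilon)$ constraints of $E$ hold with equality. By Lemma 12(b), the projection changes each margin by at most $\kappa\tau$. So all constraints with $u_i(w)>R\tau$ still hold. ∎

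## 5 CONCLUSIONS

For a matrix with polynomially bounded integer entries, the number of constraints that privacy forces a solver to violate is $\widetilde\Theta(d\log^*N)$. Up to logarithmic factors, such a system is no harder than $d$ separate threshold problems.

It remains open whether $\widetilde O(d\log^*X)$ is achievable when the matrix entries are also large. The relevant scales are then magnitudes of determinants, and our entropy argument needs a sum of independent terms. It would also be useful to have a polynomial-time algorithm with the guarantee of Theorem 1.

## A DIGIT ENTROPY: PROOFS

**Proof of Lemma 7.** Sort $D$ and append infinitely many copies of $P$. Cut off $n$ consecutive blocks whose sizes are independent, with size $s\in\{m_0,\dots,m_0+L\}$ having probability proportional to $2^s$. Run the interior point algorithm on the first $m_0$ elements of each block, in random order, and return the answers. If $|D|\le nm_0$, the blocks cover $D$. An interval with $2(m_0+L)$ elements of $D$ then contains a whole block, which proves accuracy.

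In a run on $D+x$, all sizes exceed $m_0$ except with probability $n2^{-L}$. For such sizes, decrement the size of the block that contains $x$, if there is one. The new sizes produce the same blocks from $D$, except that $x$ is missing. So at most one call changes, and only in one input element.

The decrement lowers the probability of the size vector by a factor of at most two. The map is at most two-to-one, since $x$ goes with either its predecessor or its successor. The total factor is at most $4e<11$, and the changed call adds $2^{-L}$. ∎

## B INVERSE VOLUME SAMPLING: PROOFS

We need three properties of $\Gamma$.

1. Adding a vector $a\in V_A$ multiplies $\Gamma(A)$ by $1+a^\top\Sigma_A^+a$. This is the rank-one determinant formula.
2. Adding $a\notin V_A$ at least doubles $\Gamma(A)$. Indeed, a basis of $V_A\cap\mathbb Z^d$ extends to a basis of the larger lattice. In it, the last coordinate of $a$ is a nonzero integer $t$. By the Cauchy–Binet formula, $\Gamma$ is multiplied by $2t^2$.
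3. We have $1\le\Gamma(A)\le(2ndX^2)^d$. The determinant in $\Gamma(A)$ is the product of the nonzero eigenvalues of $\Sigma_A$, each at most $ndX^2$, divided by the Gram determinant of the lattice basis, which is a positive integer.

**Proof of Lemma 9(a).** Denote the new record by $*$ and its vector by $a$. For $A\subseteq T$, put
$$\phi(A)=\big(\Gamma(A)/\Gamma(A\cup\{*\})\big)^L\le1.$$
Say that $A$ *covers* $*$ if $aa^\top\preceq\Sigma_A$. If it does not, then $\phi(A)\le2^{-L}$ by properties 1 and 2. If it does, then $\phi$ is nondecreasing on the supersets of $A$, by property 1.

Consider a node at which $A$ is the set of members of $T$ admitted so far. Let $Q(B)$ be the probability of admitting $B$ there in the run without $*$. The pool has the same members from $T$ in both runs. In the run with $*$, the following bounds hold.

- If $*$ has not yet been admitted, the normalizing constant is at least the original one. So $B$ is admitted with probability at most $Q(B)$, and $B\cup\{*\}$ with probability at most $8\phi(A\cup B)Q(B)$.
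- If $*$ has been admitted and $A$ covers it, then $B$ is admitted with probability
$$\frac{Q(B)\,\phi(A\cup B)}{\sum_{B'}Q(B')\,\phi(A\cup B')}\le Q(B)\,\frac{\phi(A\cup B)}{\phi(A)}.$$

Let $\mathcal G$ be the event that $*$ is either never admitted or is covered by $A\cup B$ when admitted. The record is in the pool at no more than $L+1$ nodes. By the first bound, $\mathcal G$ fails with probability at most $8(L+1)2^{-L}$.

Fix a history on $T$ and a node at which $*$ is admitted while covered. The factors $\phi$ telescope, so the probability ratio between the runs is at most $8\phi(A_{\mathrm{final}})\le8$. If $*$ is never admitted, the ratio is at most $1$. Summing over these cases gives $8L+9$.

Finally, in post-order, every record admitted no later than $*$ has $\bar v_i\le\bar v_*$. So being covered implies $aa^\top/\bar v_*^2\preceq M$. ∎

**Proof of Lemma 9(b).** At a node $I$ with current set $A$ and sampled set $B$, define
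$$Z_I=2^{-|B\cap U|}\sum_W4^{|W|}\Big(\frac{\Gamma(A\cup B)}{\Gamma(A\cup B\cup W)}\Big)^L.$$
The sum is over all sets $W$ of members of $U$ that are in the pool but not in $B$. Substituting $B'=B\cup W$, the expectation given the past is
$$\sum_{B'}Q(B')\sum_{W\subseteq B'\cap U}\Big(\frac48\Big)^{|W|}\Big(\frac12\Big)^{|B'\cap U|-|W|}=1.$$
So the product of $Z_I$ over the nodes of any one height has mean one. With probability at least $1-(L+1)2^{-t}$, all $L+1$ of these products are at most $2^t$.

Let $n_j$ count the members of $U$ admitted at height $j$, and let $n_{L+1}$ count those never admitted. For a node $I$ at height $j<L$, keep only the term of $Z_I$ in which $W$ consists of the members of $U$ under $I$ that are admitted at the parent of $I$. The ratio $\Gamma(A\cup B\cup W)/\Gamma(A\cup B)$ is then at most the factor by which $\Gamma$ grows between the completion of $I$ and that of its parent.

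These periods are disjoint for the left children at height $j$, and likewise for the right children. So the product of the ratios is at most $\Gamma(T)^2$. At the root, take $W$ to be the members of $U$ never admitted, for which the ratio is at most $\Gamma(T)$. Taking logarithms,
$$2n_{j+1}-n_j\le2L\log_2\Gamma(T)+t,\qquad j=0,\dots,L.$$
The left-hand sides sum to at least $|U|-2n_0$. Property 3 completes the proof. ∎

## C GENERAL ALGORITHM: PROOFS

**Proof of Lemma 12.** Every minor of a matrix of admissible vectors is an integer of magnitude at most $(dX)^d$.

For (a), choose a basis from the family and a nonzero maximal minor of it, of magnitude $t$. By Cramer's rule and linearity in $f$, each of the at most $d$ coefficients of $tf$ is an integer of magnitude at most $h(dX)^d$. Now use $(d+1)(dX)^d\le\kappa$.

For (b), solve the equations on the coordinates of a nonzero maximal minor. Each entry of $v$ has magnitude at most $d^dX^{d-1}\max_i|y_i|$.

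For (c), a minimal face of the polyhedron is the solution set of a linearly independent subsystem of equations. Apply (b) to that subsystem. ∎

**Proof of Corollary 3.** On a finite domain, any halfspace can be perturbed into the form $(x,t)\mapsto\mathrm{sign}(w^\top(x,1)-\sigma t)$, with $\sigma\in\{\pm1\}$ and no point on the boundary. An example with label $y$ is then classified correctly when $a^\top w>b$, where $a=y(x,1)$ and $b=y\sigma t$. Take $\kappa$ for dimension $d+1$.

Suppose that a set of these strict inequalities is feasible. By Lemma 12(a), each nonnegative dependency of minimal support can be scaled to an integer vector $\gamma$ of weight at most $\kappa$. Strict feasibility gives $\gamma^\top b\le-1$. By Farkas' lemma, the inequalities $a^\top w\ge\kappa b+1$ are then feasible too.

Apply Theorem 1 to these inequalities for both values of $\sigma$, and divide the solutions by $\kappa$. Choose between the two halfspaces by comparing their error counts with Laplace noise. The result makes $O(\Delta)$ more mistakes on the sample than the best halfspace does. The class has VC dimension at most $d+2$, so the standard relative and additive uniform convergence bounds give the two claims. ∎

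**Proof of Remark 2.** By [5], for some $m=\Theta(\log^*N)$, no $(1/5,1/(200m^2))$-differentially private algorithm finds an interior point of every input of $2m$ elements of $\{1,\dots,N\}$ with probability $3/4$.

Encode such an input in coordinate $j$ by the constraints $w_j\ge x$ for its $m$ smallest elements and $w_j\le x$ for its $m$ largest. Replacing one element changes at most two constraints. A value $w_j$ that is not an interior point violates at least $m$ constraints.

Suppose that a private solver violates at most $dm/10$ constraints, with probability $9/10$, on every feasible system of size $2dm$. Given any distribution over inputs, place the private input in a random coordinate, fill the other coordinates with independent draws from that distribution, and shuffle the constraints. Rounding the chosen coordinate of the solution gives a $(2\epsilon,3\delta)$-differentially private algorithm with average success probability at least $0.81$.

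The private algorithms on this finite domain form a compact convex set. By the minimax theorem, one of them succeeds with probability at least $0.81$ on every input, which is a contradiction. ∎
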